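\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{example}[theorem]{Example}

\title{Voting by Committees on Endpoint-Peaked Domains:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finitely many agents rank finitely many points on a line strictly, each placing an endpoint first, and a rule selects a nonempty set of points. Basu Mallik, Bhattacharya and Khare showed that, when sets are compared by responsive dominance, the strategy-proof rules that select only agents' peaks are the voting-by-committees rules. We give a shorter, self-contained proof. An outcome that omits one endpoint must consist of the other endpoint alone, so it is best or worst for every agent. This identifies manipulation with the rejection of an endpoint that has lost no supporter, and settles necessity and sufficiency together. No preliminary reduction to peaks and no theory of monotone rules on a chain is needed.
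\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a community must draw up a shortlist of sites along a road for a facility that nobody wants nearby. Residents have \emph{single-dipped} preferences: moving away from a resident's worst site, in either direction, makes her better off. Each resident's favorite site, her peak, is then one of the two ends of the road. Which ways of forming the shortlist give nobody a reason to lie?

\citet{bbk2026} answer this question for \emph{top-selecting} rules, which list a site only if it is someone's peak, when lists are compared by responsive dominance. Their main result (Theorem~4.6 of their paper) covers all strict preferences with a peak at an endpoint. It states that a rule is top-selecting and strategy-proof exactly when it is \emph{voting by committees}: each endpoint has a monotone family of winning coalitions and is listed when its supporters are winning, the empty coalition never wins, and at least one endpoint always does.

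Their proof is elementary but passes through several representations of the rule. One lemma shows that only peaks matter, so that the rule can be rewritten as a function of two agent types. A second lemma characterizes strategy-proofness for such functions when they take values in a chain. The three possible outcomes are then arranged in a chain and encoded by two indicator functions. Monotonicity is carried from the chain to the indicators for necessity, and back again for sufficiency.

This note proves the full theorem without these steps (Theorem~\ref{thm:main}). Whenever a change of report changes the outcome, one of the two outcomes omits an endpoint that the other contains. That outcome is a singleton, which every agent ranks first or last. One comparison therefore shows that strategy-proofness is the same as the following requirement: \emph{a selected endpoint remains selected as long as it keeps its supporters.} The committees can be read off from this sentence. Dependence on peaks alone becomes a consequence of the theorem instead of a step in its proof.

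\paragraph{Related literature.}
The theorem, the model, the ranking \eqref{eq:rank} below and the two consequences that we derive at the end of Section~\ref{sec:set} are due to \citet{bbk2026}. Theirs is the only earlier proof of the theorem that we know, and our contribution is only to simplify it. Voting by committees originates with \citet{bsz1991}. For point-valued rules on single-dipped domains, see \citet{bbm2012a} and \citet{manjunath2014}.

Our method is borrowed from the point-valued theory. Condition \eqref{eq:mon} is a set-valued version of the monotonicity conditions used by \citet{np2007} for voting by issues, and by \citet{bbm2012b} and \citet{basile2022} for rules with two outcomes. The last of these is closest: its Theorem~3.3 and Proposition~3.11 pass from non-manipulability to a single monotonicity condition, and from there to an upward-closed family. Changing reports one agent at a time is also a standard device; see \citet{ms1977}. What we add is that the two-outcome argument applies directly to the three-outcome problem, because only comparisons with a singleton ever arise. The proof invokes none of these results.

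Section~\ref{sec:model} gives the definitions, Section~\ref{sec:set} contains the proof, and Section~\ref{sec:conclusion} comments on what it uses.

\section{Model}\label{sec:model}

There are agents $N=\{1,\ldots,n\}$ and alternatives $X=\{x_1,\ldots,x_m\}$, where $x_1<\cdots<x_m$ and $m\geq3$. A preference $P_i$ is a strict linear order on $X$, and its best element $\tau(P_i)$ is its \textbf{peak}. The \textbf{endpoint-peaked domain} is
\[
\mathcal E=\{P_i:\tau(P_i)\in\{x_1,x_m\}\}.
\]
Fix a domain $\mathcal P\subseteq\mathcal E$ in which both peaks occur. The case $\mathcal P=\mathcal E$ is the setting of the original theorem, and the single-dipped domain is another admissible choice. A \textbf{set rule} is a map $G:\mathcal P^n\to2^X\setminus\{\emptyset\}$.

Sets are compared as in \citet{bbk2026}, who build on \citet{gardenfors1976} and \citet{kelly1977}.

\begin{definition}[Responsive dominance]
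A \textbf{responsive extension} of $P_i$ is a strict linear order on the nonempty subsets of $X$ with two properties.

\smallskip
\noindent\textbf{Responsiveness:} Exchanging one element of a set for an outside alternative gives a better set if and only if $P_i$ ranks the new element above the old one.

\smallskip
\noindent\textbf{G\"ardenfors monotonicity:} Adding an alternative that $P_i$ ranks above all elements of a set gives a better set, and adding one that it ranks below all of them gives a worse set.

\smallskip
\noindent We write $A\succ_{P_i}B$ if every responsive extension of $P_i$ ranks $A$ above $B$.
\end{definition}

Responsive extensions exist: take a utility function for $P_i$, order sets by average utility, and break ties by any fixed linear order. Hence $\succ_{P_i}$ is asymmetric and transitive. If $P_i$ has its peak at the endpoint $x$, and $y$ is the other endpoint, G\"ardenfors monotonicity gives
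\begin{equation}\label{eq:rank}
\{x\}\succ_{P_i}\{x,y\}\succ_{P_i}\{y\}.
\end{equation}

\begin{axiom}[Strategy-proofness]
There are no $P\in\mathcal P^n$, $i\in N$ and $Q_i\in\mathcal P$ with $G(Q_i,P_{-i})\succ_{P_i}G(P)$.
\end{axiom}

\begin{axiom}[Top-selection]
At every profile $P$, each element of $G(P)$ is the peak of some agent.
\end{axiom}

\paragraph{Notation.}
From now on $x$ is either endpoint and $y$ is the other one. The \textbf{supporters} of $x$ at $P$ are
\[
N_x(P)=\{i\in N:\tau(P_i)=x\},
\]
so $N_y(P)=N\setminus N_x(P)$. Since both peaks occur in $\mathcal P$, every coalition equals $N_x(P)$ for some $P$.

\section{Set-valued social choice}\label{sec:set}

A \textbf{committee} is a nonempty family of subsets of $N$ that contains every superset of each of its members.

\begin{definition}[Voting by committees]
A set rule $G$ is a \textbf{voting-by-committees rule} if there are committees $\mathcal W_{x_1}$ and $\mathcal W_{x_m}$ such that
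\begin{equation}\label{eq:rep}
G(P)=\bigl\{x\in\{x_1,x_m\}:N_x(P)\in\mathcal W_x\bigr\}\qquad\text{for all }P\in\mathcal P^n,
\end{equation}
and the following conditions hold.

\smallskip
\noindent\textbf{Boundary:} Neither committee contains $\emptyset$.

\smallskip
\noindent\textbf{Covering:} Every $C\subseteq N$ satisfies $C\in\mathcal W_{x_1}$ or $N\setminus C\in\mathcal W_{x_m}$.
\end{definition}

\begin{example}
Let $n=3$, and suppose $x_1$ needs two supporters while $x_m$ needs one. The outcome is $\{x_1\}$ when all three agents support $x_1$, it is $\{x_1,x_m\}$ when exactly two do, and it is $\{x_m\}$ otherwise.
\end{example}

\begin{theorem}[Basu Mallik, Bhattacharya and Khare]\label{thm:main}
Let $\mathcal P$ be $\mathcal E$, or any subdomain of $\mathcal E$ in which both peaks occur. A set rule on $\mathcal P^n$ is top-selecting and strategy-proof if and only if it is a voting-by-committees rule.
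\end{theorem}

\begin{proof}
Either side of the equivalence implies that all outcomes are nonempty subsets of $\{x_1,x_m\}$, so assume this. We show that strategy-proofness is equivalent to the condition that, for both endpoints $x$ and all profiles $P,Q$,
\begin{equation}\label{eq:mon}
x\in G(P)\ \text{ and }\ N_x(P)\subseteq N_x(Q)\quad\Longrightarrow\quad x\in G(Q).
\end{equation}

Take two profiles that differ only in the report of agent $i$ and have different outcomes. Name them $P$ and $Q$ so that some endpoint $x$ lies in $G(P)\setminus G(Q)$. Then $G(Q)=\{y\}$, which by \eqref{eq:rank} is the best outcome for a supporter of $y$ and the worst for a supporter of $x$. Therefore
\begin{align*}
&\text{$i$ gains by moving from $P$ to $Q$, or from $Q$ to $P$}\\
&\qquad\iff\ \tau(P_i)=y\ \text{ or }\ \tau(Q_i)=x
\quad\iff\quad N_x(P)\subseteq N_x(Q).
\end{align*}
So $G$ is strategy-proof exactly when \eqref{eq:mon} holds for profiles that differ in one report. This is all of \eqref{eq:mon}: if $N_x(P)\subseteq N_x(Q)$, then replacing $P_i$ by $Q_i$ one agent at a time never removes a supporter of $x$.

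A voting-by-committees rule satisfies \eqref{eq:mon} because committees are closed under supersets, and top-selection because of the boundary condition. Conversely, given \eqref{eq:mon} and top-selection, put
\[
\mathcal W_x=\{N_x(P):x\in G(P)\}.
\]
By \eqref{eq:mon}, $x$ is selected whenever its supporters include a member of $\mathcal W_x$. This gives \eqref{eq:rep} and, since every coalition is some $N_x(Q)$, closure under supersets. Top-selection gives the boundary condition, and $G(P)\neq\emptyset$ gives the covering condition. These two conditions put $N$ in both families, so both are nonempty.
\end{proof}

The original paper's descriptions of the anonymous rules and of coalitional incentives (its Corollary~4.7 and Proposition~4.10) follow as well. A rule is \textbf{anonymous} if permuting the agents' reports never changes the outcome. Let $n_m(P)=|N_{x_m}(P)|$.

\begin{corollary}[Anonymous rules]
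A set rule on $\mathcal P^n$ is anonymous, top-selecting and strategy-proof if and only if, for some integers $1\leq q_1\leq q_2\leq n$, it selects $\{x_1\}$ when $n_m(P)<q_1$, $\{x_1,x_m\}$ when $q_1\leq n_m(P)<q_2$, and $\{x_m\}$ when $n_m(P)\geq q_2$.
\end{corollary}

\begin{proof}
A rule of the form \eqref{eq:rep} is anonymous exactly when membership in each committee depends only on coalition size. With the boundary condition, this means $\mathcal W_x=\{C:|C|\geq k_x\}$ for some $k_x\in\{1,\ldots,n\}$. Put $q_1=k_{x_m}$ and $q_2=n+1-k_{x_1}$. Then $x_m$ is selected when $n_m(P)\geq q_1$ and $x_1$ is selected when $n_m(P)<q_2$, so covering is equivalent to $q_1\leq q_2$.
\end{proof}

\begin{proposition}[Group-strategy-proofness]
Under a voting-by-committees rule on $\mathcal P^n$, any joint misreport that changes the outcome makes one of the misreporting agents strictly worse off.
\end{proposition}

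\begin{proof}
Let $P$ be the true profile and $Q$ the reported one. If $x\in G(P)\setminus G(Q)$, then \eqref{eq:mon} yields an agent in $N_x(P)\setminus N_x(Q)$. She has misreported and has moved to her worst outcome, $G(Q)=\{y\}$. If $x\in G(Q)\setminus G(P)$, then \eqref{eq:mon} yields an agent in $N_x(Q)\setminus N_x(P)$. She has misreported and has lost her best outcome, $G(P)=\{y\}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The proof uses preferences over sets only through \eqref{eq:rank}. Theorem~\ref{thm:main} therefore holds for any strict partial orders on sets that satisfy \eqref{eq:rank}, whether or not they are responsive. The restriction to two possible peaks is essential to the argument: it is what turns the absence of one alternative into a singleton outcome that every agent ranks at an extreme. The argument says nothing about rules that may select interior alternatives, including the interval rules also studied by \citet{bbk2026}.

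\end{document}
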